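# The Optimal Spectral-Norm Separation for Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi and Sheffet showed that the centers of a $k$-clustering can be found when they are $\Omega(\sqrt k)\,\sigma$ apart. For clusters of equal size, $\sigma=\|A-C\|/\sqrt{n/k}$, where $A$ is the data matrix and $C$ is the matrix of cluster means. We determine how far the factor $\sqrt k$ can be lowered.

For equal sizes the answer is $k^{1/4}$. We construct a dataset with two equal-size clusterings that are both $\Omega(k^{1/4})\sigma$-separated and disagree on an entire cluster. We then show that a constant factor more separation suffices to locate every center, and that a further polylogarithmic factor suffices to do so in polynomial time. More generally, if an $\epsilon$-fraction of the points may violate the proximity condition, the threshold is of order $\min\{k^{1/4},\,1+\sqrt{\epsilon k}\}$. When $\epsilon=0$, we recover the clustering exactly, in polynomial time, at a separation independent of $k$. Balance is essential: if sizes may differ by a factor of $1+O(1/k)$, then $\sqrt k$ is optimal even when $\epsilon=0$.

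## 1 Introduction

Guarantees for clustering a mixture of distributions usually ask that the means be far apart compared with the spread of the components [VW02, AM05]. Kumar and Kannan [KK10] replaced the distributional assumptions by one condition on the dataset itself. Awasthi and Sheffet [AS12] weakened that condition, lowering its dependence on the number of clusters from $k$ to $\sqrt k$. We ask whether the remaining $\sqrt k$ is needed.

Let the rows of $A\in\mathbb R^{n\times d}$ be the data points. A clustering $T_1,\dots,T_k$ has sizes $n_r$ and means $\mu_r$, which we call its centers. Let $C$ be the matrix with $C_i=\mu_r$ for $i\in T_r$, let $\|A-C\|$ denote the spectral norm, and put $m=n/k$. We fix a small absolute constant $\eta\le1/24$ and a large absolute constant $\gamma$.

**Definition.** Fix a scale $\sigma>0$.

- The clustering is *$\lambda$-separated* if $\|A-C\|\le\sigma\sqrt m$ and $\|\mu_r-\mu_s\|\ge\lambda\sigma$ for all $r\ne s$.
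- The *margin* of $x\in T_r$ is the minimum over $s\ne r$ of $\|\bar x-\mu_s\|-\|\bar x-\mu_r\|$, where $\bar x$ is the projection of $x$ onto the line through $\mu_r$ and $\mu_s$. The point is *good*, or satisfies the *proximity condition*, if its margin is at least $\gamma\sigma$. Otherwise it is *bad*.
- The clustering is *balanced* if $\sum_r|n_r-m|\le\eta m$.

A *$(\lambda,\epsilon)$-target* is a balanced, $\lambda$-separated clustering with at most $\epsilon n$ bad points. We always take $\lambda\ge2\gamma$ for targets.

In these terms, [AS12] requires $\lambda=\Omega(\sqrt k)$, apart from a degenerate case in which $\|A-C\|_F$ is small. Their algorithm then finds each center to within $O(\sqrt k/\lambda)\sigma$. If every point is good, it recovers the clustering exactly.

### 1.1 Our Contribution

**The threshold.** Say that a list of $k$ points *locates* the centers if it can be matched to them with all distances less than $\lambda\sigma/2$. We show that the separation $\lambda$ needed to locate the centers is as follows.

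| Cluster sizes | Center separation alone | Every point good |
|---|---|---|
| Balanced | $\Theta(k^{1/4})$ | $O(1)$ |
| Equal up to a factor $1+O(1/k)$ | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |

The upper bounds in the second row are those of [AS12].

**The optimal error.** The first row follows from a finer statement. Define

$$E=\min\Big\{\epsilon k,\ \frac k{\lambda^2}\Big\},\qquad \mathrm{loss}(\theta_1,\dots,\theta_k)=\min_\pi\sum_r\min\Big\{\frac{\|\mu_r-\theta_{\pi(r)}\|^2}{\sigma^2},\ \lambda^2\Big\},$$

where $\pi$ ranges over permutations. On $(\lambda,\epsilon)$-targets one can achieve loss $O(E)$ and misclassify $O(Em)$ points. Both bounds are optimal whenever $E\ge66$. The centers can be located when $E$ is below a small multiple of $\lambda^2$, and cannot be when $E\ge66\lambda^2$.

Without proximity, one cannot also label most of *each* cluster correctly at $\lambda=o(\sqrt k)$. Take $k$ copies of each of $k-1$ orthonormal vectors, let one cluster contain one copy of each, and group the remaining copies by location. Nothing reveals which copies form the first cluster.

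### 1.2 Notations and Preliminaries

We scale so that $\sigma=1$ unless stated otherwise. A *measure* is a finite collection of points with nonnegative masses, in which coincident points remain distinct. Its total mass is $|\alpha|$. A list of points is identified with the measure that gives each of them mass 1.

A *plan* from $\alpha$ to $\beta$ is a measure $f$ on pairs $(x,y)$ whose marginals are at most $\alpha$ and $\beta$. Its *deficiency* is $\max\{|\alpha|,|\beta|\}-|f|$. Its *scatter* $S(f)$ and *cost* $\Phi(f)$ are given by

$$S(f)=\int(x-y)(x-y)^Tdf,\qquad \Phi_B(f)=\int\|B(x-y)\|\,df,\qquad \Phi(f)=\max_{\|B\|_F\le1}\Phi_B(f).$$

When $|\alpha|=|\beta|$, let $\Phi(\alpha,\beta)$ be the least cost of a plan of deficiency zero. A matching is viewed as a plan with mass 1 on each pair.

Let $\nu$ give mass $1/m$ to each data point. Let $X$ be the list of centers, and let $X^w$ give mass $n_r/m$ to $\mu_r$. The target defines a plan $f^*$ from $\nu$ to $X^w$ with $\|S(f^*)\|\le1$.

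Estimates of centers are called *sites*. Our analysis tracks two objects.

- An *$N$-summary* is a measure $\omega$ with $\Phi(\omega,X^w)\le N$.
- A list of sites is *$(h,N)$-accurate* if some partial matching between centers and sites has cost at most $N$ and leaves at most $h$ centers and at most $h$ sites unmatched. Unmatched centers are *missing*, and unmatched sites are *false*.

Adding or deleting arbitrary sites until exactly $k$ remain preserves $(h,N)$-accuracy. We do this to every list that a procedure returns.

**Basic Facts.** The following are proved in Appendix A.

**Fact 1.1.**
(a) $\Phi(f)^2\le|f|\,\|S(f)\|$.
(b) If the pairs of $f$ involve at most $p$ points, then $\int\|x-y\|\,df\le\sqrt p\,\Phi(f)$.
(c) A matching $f$ satisfies $\int\|x-y\|^2df\le\Phi(f)^2$. Hence an $(h,N)$-accurate list has loss at most $N^2+h\lambda^2$.

**Fact 1.2.** $\Phi(\cdot,\cdot)$ satisfies the triangle inequality, and $\Phi(\alpha+\zeta,\beta+\zeta)=\Phi(\alpha,\beta)$ for every measure $\zeta$.

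**Fact 1.3.** For every plan $f$ and $t>0$, there is $g\le f$ with $|f-g|\le t$ and $\|S(g)\|\le\Phi(f)^2/t$.

**Fact 1.4** (cf. [AS12, Section 4.1]). The bad points of a $(\lambda,\epsilon)$-target have mass at most $16E$.

### 1.3 Formal Description of the Algorithm and Our Theorems

The algorithm receives $A,k,\sigma,\lambda,\epsilon$. It uses three procedures, defined in Section 4.

> **Part I.** Start from any partition into $k$ parts. Repeat $\lceil\log_2 2n\rceil$ times:
> - *Summarize* the partition, obtaining a summary and a list of sites.
> - *Repair* the list, using the summary.
> - *Reassign* the points to the repaired list.
>
> **Part II.** Summarize the final partition. Repair the list $O(\log\log\lambda)$ times, keeping the summary fixed.

Our theorems are the following.

- Every algorithm, even one given these parameters and unlimited time, has worst-case loss $\Omega(E)$ and misclassifies $\Omega(Em)$ points, provided $E\ge66$ (Theorem 3.1). Slightly unequal sizes force $\lambda=\Omega(\sqrt k)$ (Theorem 3.2).
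- Part I misclassifies $O(Em)$ points, and so none if $\epsilon=0$ (Theorem 4.1).
- Loss $O(E)$ is achievable. Part II achieves loss $E(\log\lambda)^{O(1)}$ in polynomial time (Theorem 5.1).

Running times count real arithmetic operations and eigendecompositions.

### 1.4 Organization and Proofs Overview

**Organization.** Section 2 reviews related work, and Section 3 gives the lower bounds. Sections 4 and 5 show that they are tight. Section 6 gives two applications, and Section 7 states an open problem.

**Proof outline for Section 3.** A cluster can be dissolved at constant spectral cost by handing one piece to each of about $\lambda^2$ neighbors in orthogonal directions. With flexible sizes, this creates an ambiguity at $k\approx\lambda^2$. With equal sizes, the neighbors must pass their surplus along until it forms a new cluster at distance $\lambda$. Moving unit mass that far in $L$ steps adds $\lambda^2/L$ to the scatter in the direction of travel. We therefore use $L\approx\lambda^2$ layers of $\lambda^2$ clusters, so $k\approx\lambda^4$.

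**Proof outline for Sections 4 and 5.** Suppose a partition misclassifies mass $D$. Trimming its parts and collapsing them to their means gives an $O(\sqrt D)$-summary. Since every cluster has mass about 1, we can subtract one unit of the summary for each site. The leftover mass reveals missing centers, and the shortfall reveals false sites. There are only $O(D)$ of these, so the remaining problem has dimension $O(D)$ rather than $k$. Solving it approximately halves $D$, up to the mass of the bad points.

## 2 Related Work

The closest work is [AS12]. For equal sizes, Li, Li, Ling, Strohmer and Wei [LLL+20] proved exact recovery by a semidefinite relaxation under a margin of order $\sqrt{k/m}$ times the spectral norms of the two centered clusters involved. For uniform mixtures with directional standard deviations $\sigma_r$, separation $\tilde O(\sqrt k)\max_r\sigma_r$ suffices [DKK+22], as does $O(\sqrt k)(\sigma_r+\sigma_s)$ [DKLP23]. These bounds are better than ours when each cluster contributes little to $\|A-C\|$. In general $\sigma_r$ can be as large as $\sigma$, and they then require $\lambda=\Omega(\sqrt k)$.

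Sinop [Sin16] obtained guarantees free of $k$ when the input is an orthonormal $k$-dimensional embedding. Cohen-Addad and Schwiegelshohn [CS17] studied the $k$-means cost of local search under spectral separation. Luo and Mixon [LM25] analyzed balanced $k$-means by optimal transport in a stochastic model.

We borrow several tools. The cost $\Phi$ is a first-moment variant of the subspace robust Wasserstein distance [PC19]. Proposition 4.5 adapts the filter of robust statistics [DKK+16]. Proposition 4.6 adapts the SIFT procedure [DKK+21] to many clusters at once. Proposition 4.7 is a standard ball-carving argument (compare [BBG09]), and the margin calculation in Lemma 4.4 follows [KK10, AS12]. Theorem 3.2 uses two copies of a gadget with one spare cluster, as does a non-identifiability example in [DKLP23].

## 3 The Lower Bounds

**Theorem 3.1.** Let $k$, $\lambda\ge2\gamma$ and $\epsilon\in[0,1]$ satisfy $E\ge66$.

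(a) Some dataset has two $(\lambda,\epsilon)$-targets, both with exactly equal cluster sizes, that disagree on at least $Em/132$ points. Moreover, one center of the first is at distance at least $\min\{\lambda,\sqrt{E/66}\}$ from every center of the second.

(b) If $E\ge66\lambda^2$, some dataset has two equal-size $(\lambda,\epsilon)$-targets such that $\lfloor E/(66\lambda^2)\rfloor$ centers of the first are at distance at least $\lambda$ from every center of the second.

Consequently, every algorithm has worst-case loss $\Omega(E)$ and misclassifies $\Omega(Em)$ points. If $\lambda\le\min\{(k/66)^{1/4},\sqrt{\epsilon k/66}\}$, no algorithm always locates the centers.

*Proof.* We first build one gadget. Fix an integer $L\ge1$ and put

$$q=\lceil32\lambda^2\rceil,\qquad R=2\lambda,\qquad a=1/\sqrt{2L}.$$

Take orthonormal vectors $u$ and $e_{l,j}$, for $|l|<L$ and $1\le j\le q$, and set $e_{\pm L,j}=0$. For $|l|\le L$ define

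$$p_{l,j}=l\,a\,u+R\,e_{l,j}.$$

The two *ends* $p_\pm=p_{\pm L,j}$ do not depend on $j$. The gadget contains $q$ copies of each end, $q$ copies of $p_{l,j}$ for $0<|l|<L$, and $q-1$ copies of each $p_{0,j}$.

The clustering $\mathcal T^+$ consists of the following clusters of size $q$:

- all copies of $p_+$;
- for $0<l<L$, cluster $(l,j)$, containing all copies of $p_{l,j}$;
- for $-L<l\le0$, cluster $(l,j)$, containing $q-1$ copies of $p_{l,j}$ and one *borrowed* copy of $p_{l-1,j}$.

There are $(2L-1)q+1\le66L\lambda^2$ clusters. The reflection $l\mapsto-l$ is an isometry of the gadget, and it carries $\mathcal T^+$ to a second clustering $\mathcal T^-$. So it suffices to verify the hypotheses for $\mathcal T^+$.

*Spectral norm.* Only the $Lq$ clusters with a borrowed point contribute to $(A-C)^T(A-C)$. Cluster $(l,j)$ contributes $\frac{q-1}{q}z_{l,j}z_{l,j}^T$, where $z_{l,j}=au+R(e_{l,j}-e_{l-1,j})$. For a unit vector $v=v_0u+v_\perp$ with $v_\perp\perp u$,

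$$\Big(\sum_{l,j}\langle z_{l,j},v\rangle^2\Big)^{1/2}\le a\sqrt{Lq}\,|v_0|+2R\|v_\perp\|\le\sqrt{q/2+4R^2}\le\sqrt q .$$

Hence $\|A-C\|\le\sqrt q$.

*Separation.* In coordinate $e_{l,j}$, the center of cluster $(l,j)$ is at least $R(1-1/q)$, and every other center is at most $R/q$. Any two centers are therefore at least $R(1-2/q)\ge15\lambda/8$ apart.

*Proximity.* A point that is not borrowed lies within $(a+\sqrt2R)/q\le\lambda/8$ of its center. Its margin is at least $15\lambda/8-2\lambda/8\ge\gamma$. So at most $Lq$ points are bad.

*Disagreement.* The center $p_+$ of $\mathcal T^+$ is at distance $\sqrt{2L}$ from $p_-$. It is at distance at least $R(1-1/q)\ge\lambda$ from every other center of $\mathcal T^-$. Also, $\mathcal T^-$ splits each cluster of $\mathcal T^+$ that has a borrowed point, so the two disagree on at least $Lq$ points.

Now take $G$ gadgets with $GL\le E/66$, in orthogonal subspaces, and translate them far apart. They use at most $66GL\lambda^2\le k$ clusters. Add distant clusters of $q$ coincident points until there are $k$. Then $m=q$, the spectral norm is still at most $\sqrt q$, and at most $GLq\le\epsilon n$ points are bad. Taking $G=1$ and $L=\lfloor E/66\rfloor$ gives (a). Taking $L=\lfloor\lambda^2\rfloor$ and $G=\lfloor E/(66\lambda^2)\rfloor$ gives (b).

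Finally, the square root of the loss is a metric on unordered lists of $k$ points. The loss between the two lists of centers is at least $E/132$, by (a) if $E<66\lambda^2$ and by (b) otherwise. Any output therefore has loss at least $E/528$ for one of the targets. The other two consequences follow from the triangle inequality in the same way. ∎

The next example shows that $\eta$ cannot be replaced by 1 in our upper bounds.

**Theorem 3.2.** Let $k=2q+1\ge3$ and $\lambda=\sqrt q/2$. Some dataset has two $\lambda$-separated $k$-clusterings, at a common scale $\sigma$, in which every margin is at least $\lambda\sigma$. All sizes are $q$ or $q+1$, and $\sum_r|n_r-m|=m$. One center of the first clustering is at distance at least $\lambda\sigma$ from every center of the second.

*Proof.* For orthonormal $e_1,\dots,e_q$, a *star* consists of one copy of each $e_j$ and $q$ copies of each $3e_j$. It can be clustered in two ways. The first uses $\{e_1,\dots,e_q\}$ and the $q$ piles at $3e_j$. The second joins $e_j$ to the pile at $3e_j$, giving $q$ clusters with centers $be_j$, where $b=(3q+1)/(q+1)\in[2,3)$.

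In both ways the spectral norm is at most 2, and every point is closer to its own center than to any other by at least 1. Projecting onto the line through two centers can only increase this difference. So all margins, and hence all distances between centers, are at least 1. The mean of $e_1,\dots,e_q$ has norm at most 1, so it is at distance at least 1 from each $be_j$.

Take two distant stars in orthogonal subspaces, and cluster one in each way. There are two choices. In both, $m=2q(q+1)/(2q+1)\ge q$ and $\sum_r|n_r-m|=m$. The claims hold with $\sigma=2/\sqrt q$, for which $\lambda\sigma=1$. ∎

## 4 Part I of the Algorithm

In Sections 4 and 5, the input has a $(\lambda,\epsilon)$-target. Misclassification is measured under the best matching of parts to clusters.

**Theorem 4.1.** Part I runs in polynomial time and misclassifies $O(Em)=O(\min\{\epsilon,\lambda^{-2}\}\,n)$ points.

The theorem follows from one lemma for each procedure. All three procedures run in polynomial time, and the constants in the lemmas do not depend on $\gamma$.

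**Lemma 4.2 (Summarize).** From a partition that misclassifies mass at most $D$, we can compute a $15\sqrt D$-summary and a $(13D,15\sqrt D)$-accurate list.

**Lemma 4.3 (Main Lemma: Repair).** There is an absolute constant $K\ge1$ with the following property. Suppose we are given $N>0$, $h\ge N^2/\lambda^2$, an $N$-summary and an $(h,N)$-accurate list. Then we can compute a $\big(K(hN/\lambda)^{2/3},\,KN\big)$-accurate list.

**Lemma 4.4 (Reassign).** Given an $(h,N)$-accurate list, assign the points one at a time, each to the nearest site that holds fewer than $4m$ points so far. The result misclassifies mass $O(E+h+N^2/\gamma^2)$.

*Proof of Theorem 4.1.* Suppose an iteration starts with a bound $D>0$ on the misclassified mass. Lemma 4.3 applies to the output of Lemma 4.2, since $\lambda\ge5$. The repaired list is $(O(D\lambda^{-2/3}),O(\sqrt D))$-accurate. By Lemma 4.4, the new misclassified mass is at most

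$$K'\big(E+D\lambda^{-2/3}+D\gamma^{-2}\big)\le K'E+D/2,$$

where $K'$ is an absolute constant and $\gamma$ is large enough. The algorithm uses the right side as its next bound, starting from $D=k$.

After $\lceil\log_22n\rceil$ iterations, at most $2K'Em+1/2$ points are misclassified. This count is an integer, so it is at most $4K'Em$. ∎

### 4.1 Summarizing and Reassigning

We need a way to describe approximately correct groups of points. Let $\alpha$ be a known measure. Let $Z$ be an unknown measure on some of the centers, giving each of them mass in $[0.9,1.1]$. For a plan $g$ from $\alpha$ to $Z$, let $g_r$ be the part of $\alpha$ sent to $\mu_r$.

A *grouping* is a family of measures $\alpha_j$ with $\sum_j\alpha_j\le\alpha$. It *agrees* with $g$ if, after adding empty groups and renumbering, $g_r\le\alpha_r$ for every center of $Z$. For the remaining groups we set $g_j=0$. The following is proved in Appendix A.

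**Proposition 4.5 (Trimming).** Suppose a grouping agrees with a plan of deficiency at most $D$ whose scatter has norm at most a known $\rho>0$. We can compute a smaller grouping $(\alpha_j)$, with means $\theta_j$, that agrees with a subplan $g$ of deficiency at most $5D$. For every $\|B\|_F\le1$, it satisfies

$$\sum_j\int\|B(x-\theta_j)\|\,d(\alpha_j-g_j)\le\sqrt{2\rho D},\tag{1}$$

$$\sum_r|g_r|\,\|B(\theta_r-\mu_r)\|\le\sum_r\Big\|B\!\int(x-\mu_r)\,dg_r\Big\|+\sqrt{2\rho D}.\tag{2}$$

Take as sites the means of the groups of mass at least $1/2$, and match such a site $\theta_r$ to $\mu_r$ if $|g_r|\ge1/4$. Then at most $13D$ sites and at most $13D$ centers of $Z$ are unmatched.

*Proof of Lemma 4.2.* Apply Proposition 4.5 with $\alpha=\nu$, $Z=X^w$, $\rho=1$, and the restriction of $f^*$ to the correctly classified points. Define $\omega$ by moving each trimmed group to its mean and leaving the rest of $\nu$ in place.

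Since $\mu_r$ is the mean of $T_r$,

$$\int(x-\mu_r)\,dg_r=-\int(x-\mu_r)\,d(f^*_r-g_r).$$

By Fact 1.1(a), $\Phi(f^*-g)\le\sqrt{5D}$. The right side of (2) is therefore at most $(\sqrt5+\sqrt2)\sqrt D$. The matching costs at most four times this, which is at most $15\sqrt D$.

To transport $X^w$ to $\omega$, first move mass $|g_r|$ directly from $\mu_r$ to $\theta_r$. Move the rest along $f^*-g$ to the data points, and then to the group means where applicable. By (2) and (1), each of these two portions costs at most $(\sqrt5+\sqrt2)\sqrt D$. ∎

*Proof of Lemma 4.4.* Write the matched sites as $\theta_r=\mu_r+v_r$. By Fact 1.1(c), $\sum_r\|v_r\|^2\le N^2$. Call a matched center and its site *tight* if $\|v_r\|\le\gamma/8$. At most $h'=h+64N^2/\gamma^2$ centers, and at most $h'$ sites, are not tight.

Call $x\in T_r$ *exceptional* if $|\langle x-\mu_r,v_s\rangle|>\gamma^2/8$ for some matched $s$. Since $\|S(f^*)\|\le1$, Markov's inequality bounds the exceptional mass by $64N^2/\gamma^4$.

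Let $x\in T_r$ be good and not exceptional. Let $r\ne s$ both be tight, and put $\Delta=\|\mu_r-\mu_s\|\ge\gamma$. Goodness gives $\|x-\mu_s\|^2-\|x-\mu_r\|^2\ge\gamma\Delta$. Expanding the squares,

$$\begin{aligned}\|x-\theta_s\|^2-\|x-\theta_r\|^2&\ge\gamma\Delta-2\Delta\|v_s\|-\|v_r\|^2-2|\langle x-\mu_r,v_s\rangle|-2|\langle x-\mu_r,v_r\rangle|\\&\ge\tfrac34\gamma\Delta-\tfrac1{64}\gamma^2-\tfrac12\gamma^2>0.\end{aligned}$$

So $x$ goes to $\theta_r$, unless $\theta_r$ is full or $x$ goes to a site that is not tight.

Let $W$ be the mass of points that are not assigned to a tight site matched to their own center. A full tight site holds mass at least $4-1.1$ of such points, while its own cluster has mass at most $1.1$. The clusters whose tight site fills up therefore have total mass at most $W/2$. Every site holds mass at most 5. Using Fact 1.4,

$$W\le16E+64N^2/\gamma^4+1.1h'+5h'+W/2,$$

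and the lemma follows. ∎

### 4.2 Repairing the List

We use two more tools, also proved in Appendix A. The first finds a useful subspace even when most of the mass is arbitrary. The second forms groups in that subspace.

**Proposition 4.6 (Projection).** Suppose we are given $H\ge1$, $0<t\le H$, $N>0$, and a measure $\alpha$ with $|\alpha|\le H$. Let $f$ be an unknown plan of cost at most $N$ from $\alpha$ to a measure on at most $H$ points. We can compute an orthogonal projection $\Pi$ such that

$$f\big\{(x,y):\|\Pi x-y\|>\lambda/20\big\}\le3t+\frac{4000H^2N^2}{t^2\lambda^2}.$$

**Proposition 4.7 (Grouping).** Suppose a plan $g$ from $\alpha$ to $Z$ has deficiency at most $D$, and a known projection satisfies $\|\Pi x-\mu\|\le\lambda/20$ for every pair $(x,\mu)$ of $g$. We can compute a grouping that agrees with a subplan of $g$ of deficiency at most $6D$.

*Proof of Lemma 4.3.* If $h<1$, nothing is unmatched, and we return the list. Otherwise set $t=\max\{(hN/\lambda)^{2/3},\eta\}$. Then

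$$\eta\le t\le h,\qquad \frac{h^2N^2}{t^2\lambda^2}\le t,\qquad \frac{N\sqrt h}{\lambda}\le t.\tag{3}$$

We produce a $(Kt,KN)$-accurate list, with $K$ independent of $\eta$. This suffices once we fix $\eta<1/K$, because if $t=\eta$ then nothing is left unmatched. Each $O(\cdot)$ below stands for an explicit bound that the algorithm can compute.

**Subtracting a list from the summary.** We use the following operation twice. Let $\omega$ be the summary, and let $\Theta$ be a list whose matching costs at most $N'$. Write $\Theta=\Theta_0+\Theta_1$ for its false and matched sites, and $X_0$ for the missing centers. By balance, $X^w+\xi^-=X+\xi^+$ for measures $\xi^\pm$ of mass at most $\eta$. Fact 1.2 gives

$$\Phi(\omega+\xi^-,\ \Theta_1+X_0+\xi^+)\le N+N'.\tag{4}$$

In particular, some plan from $\omega$ to $\Theta$ has cost at most $N+N'$ and mass at least $|\Theta_1|-\eta$.

Compute a plan of maximum mass from $\omega$ to $\Theta$, subject to cost at most $N+N'$. This is a convex program. Its cost constraint can be separated by maximizing a concave function of $B^TB$ over positive semidefinite matrices of trace at most 1. Solving it to within an additive $\eta$ in mass and a factor 2 in cost takes polynomial time and changes only the constants below.

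Let $\alpha$ and $\beta$ be the unused parts of $\omega$ and $\Theta$. Then

$$|\alpha|\le|X_0|+\eta,\qquad|\beta|\le|\Theta_0|+\eta,\qquad\Phi(\omega,\ \alpha+\Theta-\beta)\le N+N'.$$

Combine the last bound with (4), add $\beta$ to both measures, and cancel $\Theta_1$. By Fact 1.2,

$$\Phi(\alpha+\Theta_0+\xi^-,\ \beta+X_0+\xi^+)\le2(N+N').\tag{5}$$

**Step 1: separating the sites.** While two sites are less than $\lambda/2$ apart, delete both. Each deleted pair contains a false site, or a site more than $\lambda/4$ from its matched center. By Fact 1.1(c), there are at most $h+16N^2/\lambda^2\le17h$ such sites. The list is now $(O(h),N)$-accurate, and its sites are at least $\lambda/2$ apart.

**Step 2: removing false sites.** Subtract the list from $\omega$ with $N'=N$, and let $f$ be a plan witnessing (5). Apply Proposition 4.6 to $\beta$ and the part of $f$ between $\beta$ and $\Theta_0$, with $H=O(h)$ and cost bound $4N$. Delete every site $\theta$ for which

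$$\beta\{x:\|\Pi x-\theta\|\le\lambda/20\}\ge1/4.$$

These sets are disjoint for distinct sites, so we delete at most $4|\beta|=O(h)$ sites.

Under $f$, each false site $\theta$ sends out mass 1. Call mass *stray* if it goes to one of the following:

- the measure $\xi^+$;
- a missing center at distance at least $\lambda/4$ from $\theta$;
- a point $x$ of $\beta$ with $\|\Pi x-\theta\|>\lambda/20$.

The first kind totals at most $\eta$. The second totals $O(N\sqrt h/\lambda)$ by Fact 1.1(b). The third is bounded by Proposition 4.6. By (3), the total stray mass is $O(t)$. So all but $O(t)$ false sites have stray mass at most $1/2$.

Consider such a site that was not deleted. It sends less than $1/4$ of non-stray mass to $\beta$. It therefore sends at least $1/4$ to a missing center at distance less than $\lambda/4$, and there is only one such center. In the analysis, we match the site to this center. By Step 1, no center is used twice. The new pairs form a subplan of $4f$, so they cost at most $16N$.

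We now have $O(t)$ false sites, $O(h)$ missing centers, and a matching of cost at most $17N$.

**Step 3: adding missing centers.** Subtract the current list from $\omega$ with $N'=17N$. This time $|\alpha|=O(h)$, while $|\beta|$ and $|\Theta_0|$ are $O(t)$. So (5) yields a plan from $\alpha$ to $X_0$ of cost at most $36N$ and deficiency $O(t)$.

By Fact 1.3, Proposition 4.6 and (3), we can compute a projection $\Pi$ for which some subplan has

- deficiency $O(t)$,
- scatter of norm at most $\rho=(36N)^2/t$, and
- $\|\Pi x-\mu\|\le\lambda/20$ on every pair $(x,\mu)$.

Apply Propositions 4.7 and 4.5 with $Z=X_0$, and append the resulting sites to the list. Only $O(t)$ centers and $O(t)$ sites remain unmatched. By (2), the new pairs cost at most

$$4\big(36N+\sqrt{2\rho\cdot O(t)}\big)=O(N).\qquad∎$$

## 5 Part II of the Algorithm

When $E\ge1$, the partition of Theorem 4.1 may still omit entire clusters. We now find their centers.

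**Theorem 5.1.** (a) There is an estimator with loss $O(E)$. (b) Part II runs in polynomial time and has loss $E(\log\lambda)^{O(1)}$.

In particular, the centers can be located once $\lambda$ is a large enough multiple of $\min\{k^{1/4},1+\sqrt{\epsilon k}\}$. Under center separation alone, they can be located in polynomial time once $\lambda\ge k^{1/4}(\log k)^{O(1)}$.

Part (a) rests on the next lemma, which says that every list that fits the summary is close to the centers.

**Lemma 5.2.** Let $\omega$ be an $N$-summary, and let $Y$ be a list of $k$ sites. If some plan from $\omega$ to $Y$ has deficiency at most $\eta$ and cost at most $N$, then $Y$ is $(512N^2/\lambda^2,\,6N)$-accurate.

*Proof.* By balance, the hypothesis also holds for $X$ in place of $Y$. Composing the two plans along the common part of $\omega$ gives a plan $f$ from $X$ to $Y$ of cost at most $2N$ and deficiency at most $2\eta\le1/12$.

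We build a matching $M$ one pair at a time, keeping $f$ as a plan between the $h$ unmatched centers and the $h$ unmatched sites. We maintain

$$|f|\ge h-\tfrac1{12},\qquad\Phi_B(f)+\tfrac13\Phi_B(M)\le2N\quad\text{for all }\|B\|_F\le1.$$

Suppose $h>512N^2/\lambda^2$. By Fact 1.1(b),

$$\int\|x-y\|\,df\le2N\sqrt{2h}\le h\lambda/8.$$

Some site $y$ thus contributes at most $\lambda/8$ to this integral. It receives mass at least $11/12$, of which at most $1/4$ travels a distance of $\lambda/2$ or more. At most one center is closer than $\lambda/2$ to $y$. So some pair $(\mu,y)$ has mass $w\ge2/3$.

Add this pair to $M$. Let $a$ and $b$ be the masses of the other pairs of $f$ at $\mu$ and at $y$, so $a,b\le1-w$. Remove all pairs at $\mu$ or $y$, after splicing mass $\min\{a,b\}$ of pairs $(\mu',y)$ and $(\mu,y')$ into pairs $(\mu',y')$. The mass of $f$ drops by $w+\max\{a,b\}\le1$. Since

$$\|B(\mu'-y')\|\le\|B(\mu'-y)\|+\|B(y-\mu)\|+\|B(\mu-y')\|,$$

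the value $\Phi_B(f)$ drops by at least $(w-\min\{a,b\})\|B(\mu-y)\|\ge\frac13\|B(\mu-y)\|$. Both invariants are preserved. We stop with $h\le512N^2/\lambda^2$ and $\Phi(M)\le6N$. ∎

*Proof of Theorem 5.1.* If $E=0$, Part I is exact, and we output its means. Otherwise, Theorem 4.1 and Lemma 4.2 give an $N$-summary and an $(N^2,N)$-accurate list, with $N=O(\sqrt E)$.

(a) Output any list that satisfies the hypothesis of Lemma 5.2. One exists, namely $X$. By Fact 1.1(c), the output has loss $O(N^2)=O(E)$.

(b) Choose $J=O(\log\log\lambda)$ with $\lambda^{2(2/3)^J}\le2$, and put

$$N_i=K^iN,\qquad b=K^3N_J^2/\lambda^2,\qquad h_i=b\,\lambda^{2(2/3)^i}.$$

We claim that the list is $(h_i,N_i)$-accurate after $i$ repairs. This holds for $i=0$, since $h_0\ge N^2$. For $i<J$ we have $h_i\ge N_i^2/\lambda^2$, so Lemma 4.3 applies, and

$$K(h_iN_i/\lambda)^{2/3}\le h_i^{2/3}b^{1/3}=h_{i+1}.$$

The final list is $(2b,N_J)$-accurate. Its loss is at most $(1+2K^3)N_J^2=E(\log\lambda)^{O(1)}$. ∎

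## 6 Applications

**Exact recovery without parameters.** For balanced clusters, the exact recovery theorem of [AS12] holds with all dependence on $k$ removed, and the scale need not be known.

**Theorem 6.1.** Suppose a balanced $k$-clustering has $\sigma^*=\|A-C\|/\sqrt m>0$ and all margins at least $4\gamma\sigma^*$. Then it is the only $k$-clustering with this property, and it can be found in polynomial time from $A$ and $k$.

*Proof.* Margins are at most the distances between centers. So such a clustering is a $(2\gamma,0)$-target at every scale in $[\sigma^*,2\sigma^*]$.

Given two such clusterings, take the one with larger $\sigma^*$ as the target, at scale $\sigma^*$. Let the other misclassify mass $D$. Summarizing the other trims nothing, because its scatter is below the trimming threshold. The summary is thus its list of centers, weighted by cluster size. By Lemma 5.2, this list is $(O(D/\gamma^2),O(\sqrt D))$-accurate. Reassigning to it reproduces the same clustering, so Lemma 4.4 gives $D\le O(D/\gamma^2)$. For large $\gamma$, this forces $D=0$.

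Let $\delta$ be the largest distance between two points of one cluster. Then $\delta/2\le\|A-C\|\le\delta\sqrt n$, and $\delta$ is one of at most $n^2$ known values. Hence one of $O(n^2\log n)$ guesses for $\sigma$ lies in $[\sigma^*,2\sigma^*]$. Run Part I with each guess, and return an output that has the stated property. ∎

**Mixtures with bounded average covariance.** Consider a uniform mixture of $k$ distributions whose covariances satisfy $\frac1k\sum_r\Sigma_r\preceq\bar\sigma^2I$. Here [AS12] requires separation $\Omega(k\bar\sigma)$.

**Corollary 6.2.** As the sample size tends to infinity, the separation needed to locate all the means of such a mixture is $\Theta(k^{3/4}\bar\sigma)$.

*Proof.* By the law of large numbers, $n_r/m\to1$, the sample means converge, and $(A-C)^T(A-C)/m\to\sum_r\Sigma_r$. So Theorem 5.1 eventually applies with $\sigma=2\sqrt k\,\bar\sigma$.

Conversely, apply Theorem 3.1(b) with $\epsilon=1$ and $\lambda=(k/66)^{1/4}$. The uniform distribution on that dataset is a uniform mixture in two ways, each with $\bar\sigma=1/\sqrt k$ and separation $\Omega(k^{3/4}\bar\sigma)$. No list locates the means of both. ∎

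## 7 An Open Problem

Our upper and lower bounds on the threshold match up to a constant factor, but our polynomial-time algorithm for the centers loses a polylogarithmic factor. The loss arises because each of the $O(\log\log\lambda)$ repairs may multiply the cost of the matching by a constant. Can all centers be located in polynomial time at $\lambda=O(k^{1/4})$? By Lemma 5.2, it would suffice to find, given an $N$-summary, any $k$ points that fit it at cost $O(N)$.

## References

[AM05] D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.

[AS12] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012. arXiv:1206.3204.

[BBG09] M.-F. Balcan, A. Blum and A. Gupta. Approximate clustering without the approximation. *SODA*, 2009.

[CS17] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. *FOCS*, 2017.

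[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[DKK+21] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

[DKK+22] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.

[DKLP23] I. Diakonikolas, D. Kane, J. Lee and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[KK10] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.

[LLL+20] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. *Mathematical Programming*, 2020.

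[LM25] W. Luo and D. Mixon. BalLOT: Balanced $k$-means clustering with optimal transport. arXiv:2512.05926, 2025.

[PC19] F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[Sin16] A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. *SODA*, 2016.

[VW02] S. Vempala and G. Wang. A spectral algorithm for learning mixtures of distributions. *FOCS*, 2002.

## A Some Basic Lemmas

*Proof of Fact 1.1.* For (a), Cauchy–Schwarz gives $\Phi_B(f)^2\le|f|\operatorname{tr}(BS(f)B^T)\le|f|\,\|S(f)\|$. For (b), let $B$ be the projection onto the span of the points, divided by $\sqrt p$. For (c), let $v_j$ be the differences of the matched pairs, and let $V^2=\sum_j\|v_j\|^2>0$. If $B$ has rows $v_j^T/V$, then $\|Bv_j\|\ge\|v_j\|^2/V$, so $\Phi_B(f)\ge V$. ∎

*Proof of Fact 1.2.* The composition of two plans has $\Phi_B$ at most the sum of theirs, for every $B$. This gives the triangle inequality. Leaving $\zeta$ in place shows that $\Phi(\alpha+\zeta,\beta+\zeta)\le\Phi(\alpha,\beta)$.

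For the converse, take a point $z$ of $\zeta$ and discard the mass sent from $z$ to itself. Equal masses now enter and leave $z$. Splicing the pairs $(x,z)$ and $(z,y)$ into $(x,y)$ removes $z$ and increases no $\Phi_B$. Repeat for each point of $\zeta$. ∎

*Proof of Fact 1.3.* Fix $B$ with $\|B\|_F\le1$, and delete the pairs with $\|B(x-y)\|>\Phi(f)/t$. These have mass at most $t$, and the remaining plan $g$ satisfies $\operatorname{tr}(B^TB\,S(g))\le\Phi(f)^2/t$. This expression is bilinear in $g$ and $B^TB$. These range over the compact convex sets $\{0\le g\le f:|f-g|\le t\}$ and $\{Q\succeq0:\operatorname{tr}Q\le1\}$. By the minimax theorem, one $g$ works for all $B$. ∎

*Proof of Fact 1.4.* The bad mass is at most $\epsilon k$ by definition. If $x\in T_r$ is bad, then $\|\bar x-\mu_r\|\ge(\lambda-\gamma)/2\ge\lambda/4$ on the line through $\mu_r$ and some other center. So the projection of $x-\mu_r$ onto the span of the centers has length at least $\lambda/4$. The squared lengths of these projections integrate to at most $k\|S(f^*)\|\le k$. Hence the bad mass is also at most $16k/\lambda^2$. ∎

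*Proof of Proposition 4.5.* Let $\theta_j$ be the current group means, and let

$$\Sigma=\sum_j\int(x-\theta_j)(x-\theta_j)^Td\alpha_j.$$

While $\|\Sigma\|>2\rho$, take a top unit eigenvector $v$ and put $\tau(x)=\langle v,x-\theta_j\rangle^2$ on group $j$. Multiply each mass by $1-\tau(x)/\tau_{\max}$, where $\tau_{\max}$ is the maximum over the current support. In the analysis, we scale the plan $g$ by the same factors. Each pass removes mass $\|\Sigma\|/\tau_{\max}$ and eliminates a point.

Put $b_j=\alpha_j-g_j$ and $\Psi=\sum_j\min\{2|b_j|,|\alpha_j|\}$. Initially $\sum_j|b_j|\le D$, so $\Psi\le2D$. If $2|b_j|\ge|\alpha_j|$, a pass lowers the $j$th term by at least $\int\tau\,d\alpha_j/\tau_{\max}$.

Otherwise $|b_j|<|g_j|$, and the term drops by at least $2\int\tau\,db_j/\tau_{\max}$. In this case, decompose $\int\tau\,dg_j$ about the mean of $g_j$ and use $\int(x-\theta_j)\,dg_j=-\int(x-\theta_j)\,db_j$. This gives

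$$\int\tau\,dg_j\le\int\langle v,x-\mu_j\rangle^2dg_j+\frac{\big(\int\langle v,x-\theta_j\rangle\,db_j\big)^2}{|g_j|}\le\int\langle v,x-\mu_j\rangle^2dg_j+\int\tau\,db_j.$$

Thus $2\int\tau\,db_j\ge\int\tau\,d\alpha_j-\int\langle v,x-\mu_j\rangle^2dg_j$. Summing over groups, $\Psi$ drops by at least $(\|\Sigma\|-\rho)/\tau_{\max}$, which is at least half the mass removed. So we remove mass at most $4D$ in total, and the final deficiency is at most $5D$.

At the end $\|\Sigma\|\le2\rho$ and $\sum_j|b_j|\le D$, so Fact 1.1(a) gives (1). Inequality (2) follows from (1) and the identity

$$|g_r|(\theta_r-\mu_r)=\int(x-\mu_r)\,dg_r+\int(x-\theta_r)\,db_r.$$

An unmatched site has $|b_j|\ge1/4$, so there are at most $4D$ of them. An unmatched center has $|g_r|<1/2$, so there are at most $5D/0.4\le13D$. ∎

*Proof of Proposition 4.6.* Put $\rho=N^2/t$, $p=\lceil H^2/t\rceil$ and $\Gamma=p\rho/H\ge\rho$. By Fact 1.3, choose $g\le f$ with $|f-g|\le t$ and $\|S(g)\|\le\rho$.

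Let $\Sigma=\int xx^Td\alpha$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$, padded with zeros, and eigenvectors $v_i$. While $\ell_p>\Gamma$, let $Q$ have rows $v_i^T/\sqrt{\ell_i}$ for $i\le p$. Put $\tau(x)=\|Qx\|^2$ and multiply each mass by $1-\tau(x)/\tau_{\max}$. We scale $g$ likewise. Each pass eliminates a point.

Let $U$ and $V$ be the matrices with rows $\sqrt{g(x,y)}\,x^T$ and $\sqrt{g(x,y)}\,y^T$. At all times,

$$\|U-V\|^2\le\rho,\qquad\operatorname{rank}V\le H,\qquad U^TU\preceq\Sigma.$$

In particular $\|UQ^T\|\le1$. If $P$ projects onto the column space of $V$, then

$$\int\tau\,dg=\|PUQ^T\|_F^2+\|(I-P)(U-V)Q^T\|_F^2\le H+\rho p/\Gamma=2H.$$

On the other hand, $\int\tau\,d\alpha=p$. So in each pass $g$ loses at most $2H/p$ times the mass that $\alpha$ loses. Its total loss is at most $2H^2/p\le2t$.

At the end, let $\Pi$ project onto the top $\min\{p,d\}$ eigenvectors of $\Sigma$. Then $\|V(I-\Pi)\|\le\sqrt\rho+\sqrt\Gamma\le2\sqrt\Gamma$. Hence

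$$\int\|\Pi x-y\|^2dg=\|(U-V)\Pi\|_F^2+\|V(I-\Pi)\|_F^2\le p\rho+4H\Gamma\le\frac{10H^2N^2}{t^2}.$$

Since $|f-g|\le3t$, Markov's inequality completes the proof. ∎

*Proof of Proposition 4.7.* Work with the projected points, and put $a=\lambda/20$. Call a point *dense* if the closed ball of radius $2a$ around it has mass at least $1/2$. Choose a maximal set of dense points at pairwise distances greater than $8a$. The groups are the restrictions of $\alpha$ to the closed balls of radius $4a$ around the chosen points. These balls are disjoint.

If a chosen point is within $3a$ of $\mu_r$, its group contains $g_r$. Call a chosen point *spurious* if it is not within $3a$ of any center of $Z$. The ball of radius $2a$ around a spurious point contains no mass of $g$, so at most $2D$ chosen points are spurious.

All but $D/0.4$ centers of $Z$ have $|g_r|\ge1/2$. Each of these has a dense point within $a$, and hence a chosen point within $9a$. Since $18a<\lambda$, no point is within $9a$ of two centers. So these chosen points are distinct, and each is either spurious or within $3a$ of its own center.

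Therefore, for all but $4.5D$ centers of $Z$, the measure $g_r$ lies in a group of its own. Dropping the other centers from $g$ raises the deficiency to at most $D+1.1\cdot4.5D\le6D$. ∎
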